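Claude

*Autonomous unpublished manuscript*

MATHEMATICS

UDC 519.8

# ON THE LINEAR MINIMAX PROBLEM WITH INEXACT DESCENT DIRECTIONS

**Abstract.** Dem'yanov's method for minimizing a maximum function solves its direction-finding problem only up to a factor $s>1$. For maxima of affine functions in Euclidean dimension at least $6k$, we bound the error of every deterministic method that uses $k$ such directions, $k$ exact subgradients, and free evaluations on the span of the points and vectors obtained. For $s\ge3$ the best possible error has order $\min\{s/k,\,k^{-1/2}\}$, uniformly in $s$ and $k$. For each fixed $s>2$ it has order $1/k$, and Dem'yanov's method attains it. For $1<s\le2$ we prove a weaker bound, which still excludes the accelerated order $k^{-3/2}$.

**§ 1.** Let $f(X,Y)=(a(Y),X)+b(Y)$, where $X$ lies in the Euclidean space $E_n$ and $a,b$ are continuous on a compact set $\Omega$. In the notation of ⁽¹⁾,

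$$\varphi(X)=\max_{Y\in\Omega}f(X,Y),\qquad R_\varepsilon(X)=\{Y\mid \varphi(X)-f(X,Y)\le\varepsilon\},$$

$$\Psi_\varepsilon(X)=\min_{\|g\|\le1}\ \max_{Y\in R_\varepsilon(X)}(a(Y),g).$$

Thus $-\Psi_\varepsilon(X)$ is the distance from the origin to the convex hull of the vectors $a(Y)$, $Y\in R_\varepsilon(X)$. Denote by $K(L,\rho)$ the class of problems in which $\|a(Y)\|\le L$ and every point of $M=\{X\mid\varphi(X)\le\varphi(0)\}$ is within distance $\rho$ of a minimizer of $\varphi$.

Call $g$ an **$s$-direction** for $(X,\varepsilon)$ if

$$\|g\|\le1,\qquad \max_{Y\in R_\varepsilon(X)}(a(Y),g)\le\Psi_\varepsilon(X)/s. \tag{1}$$

The method of ⁽¹⁾, § 1, depends on a function $h$, a number $\bar\varepsilon$, and tolerances $s_1,s_2,s_3>1$. At the point $X_k$ it picks $\varepsilon_k\in[0,\bar\varepsilon]$ with

$$h(\varepsilon_k)\Psi_{\varepsilon_k}(X_k)\le D(X_k)/s_1,\qquad D(X)=\inf_{0\le\varepsilon\le\bar\varepsilon}h(\varepsilon)\Psi_\varepsilon(X).$$

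It then moves along an $s_2$-direction for $(X_k,\varepsilon_k)$, gaining at least the fraction $1/s_3$ of the decrease available on that ray. According to ⁽¹⁾, its limit points are stationary for all tolerances; no rate is given there. We ask whether momentum, conjugation or any other use of the same directions could be faster.

To include all such devices, consider deterministic methods that make $k$ calls and then output a point.

- In a call, the method names any $X\in E_n$ and $\varepsilon\ge0$. It receives an $s$-direction for $(X,\varepsilon)$ and an exact subgradient $a(Y)$, $Y\in R_0(X)$.
- At every moment it knows, free of charge, $\varphi$ and all the functions $\Psi_\varepsilon$ on the linear span of the points named and the vectors received.

It has no other access to the problem. Let $\delta_s(k)$ be the infimum, over these methods, of the worst error $\varphi-\min\varphi$ at the output. The worst case is taken over $K(L,\rho)$ and over all admissible answers.

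The upper estimate is elementary.

**Theorem 1.** *On $K(L,\rho)$, the method of ⁽¹⁾ with $h(\varepsilon)=\varepsilon$, $\bar\varepsilon=L\rho$ and $X_1=0$ satisfies*

$$\varphi(X_{k+1})-\min\varphi\le 8s_1s_2s_3L\rho/k.$$

*Proof.* Let $\Delta_k=\varphi(X_k)-\min\varphi>0$, and let $X^*$ be a minimizer within distance $\rho$ of $X_k$. Then $\Delta_k\le\bar\varepsilon$. For $Y\in R_{\Delta_k/2}(X_k)$ we have $(a(Y),X^*-X_k)\le-\Delta_k/2$, so $D(X_k)\le-\Delta_k^2/(4\rho)$.

Try the step $\alpha=\varepsilon_k/(2L)$. The functions indexed by $R_{\varepsilon_k}(X_k)$ fall by at least $\alpha|\Psi_{\varepsilon_k}(X_k)|/s_2$. The others stay below $\varphi(X_k)-\alpha L$, and $|\Psi_{\varepsilon_k}|\le L$. Hence $\Delta_{k+1}\le\Delta_k-\Delta_k^2/C$ with $C=8s_1s_2s_3L\rho$, and $1/\Delta_k$ grows by at least $1/C$ per step. ∎

The subgradient method ⁽²⁾ has error at most $L\rho/\sqrt k$. Therefore

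$$\delta_s(k)\le 8L\rho\,\min\{s/k,\ k^{-1/2}\}. \tag{2}$$

Our main result is that, for $s>2$, nothing essentially better is possible.

**Theorem 2.** *If $s>2$ and $n\ge6k$, then*

$$\delta_s(k)\ge10^{-4}\,(1-2/s)^{3/2}\,L\rho\,\min\{s/k,\ k^{-1/2}\}. \tag{3}$$

For $s\ge3$, the bounds (2) and (3) differ by an absolute factor. So, among the methods considered, that of ⁽¹⁾ (with, say, $s_1=s_3=2$) is optimal for $k\ge s^2$, including its dependence on the tolerance. For $k\le s^2$ the directions give no advantage in order over subgradients alone.

The next theorem covers every tolerance allowed in ⁽¹⁾.

**Theorem 3.** *Let $s>1$ and $0<\gamma<\pi^{-1}\arccos(1/s)$. There is $c(s,\gamma)>0$ such that, for $n\ge6k$,*

$$\delta_s(k)\ge c(s,\gamma)\,L\rho\,k^{-3/2+\gamma}.$$

Rates of particular feasible-direction methods were studied in ⁽³⁾. The closest bounds for whole classes of methods are of two kinds.

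First, the full list of functions $f(\cdot,Y)$, $Y\in R_\varepsilon(X)$, determines $\varphi$ in the ball of radius $\varepsilon/(2L)$ about $X$. By ⁽⁴˒⁵⁾, error $\varepsilon$ can be reached by examining $(L\rho/\varepsilon)^{2/3}$ such balls, up to logarithmic factors, and those papers give lower bounds with the same exponent. This corresponds to the order $k^{-3/2}$. Theorem 3 shows that this order cannot be reached through $s$-directions for any $s>1$. Theorem 2 shows that for $s>2$ the acceleration is lost entirely.

Second, for smooth convex functions with gradients of relative error $\alpha<1$, a lower bound of order $k^{-2+(2/\pi)\arcsin\alpha}$ was proved in ⁽⁶⁾ for linear-span methods. Theorem 3 is its minimax counterpart. For no $\alpha<1$ does that bound reach the order $1/k$ of unaccelerated descent. Theorem 2 reaches the unaccelerated order at a finite tolerance and with exact subgradients available, and it needs a different construction.

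**§ 2.** We first reduce both lower bounds to a geometric construction. Let $H$ be a Euclidean space, and let $V_0\subset\dots\subset V_k$ be subspaces with orthogonal projections $P_t$. Let $\lambda_j$, $j\in J$, be finitely many affine functions on $H$ with gradients $a_j$, and let $\varnothing\ne J_0\subset\dots\subset J_k\subset J$. Put $\Lambda=\max_j|\lambda_j|$ and $a_w=\sum w_ja_j$.

We call this system a **chain** with constants $\sigma\ge1$ and $r\ge\sqrt k$ if the following conditions hold.

(a) $\|a_j\|\le2$ for all $j$, and $\lambda_j=0$ on $V_t$ for $j\notin J_t$.

(b) $\Lambda(0)=1$, $\Lambda\ge1/2$ on $V_k$, and $\Lambda(x^*)\le1/4$ for some $x^*$. Moreover, $\Lambda(x)\le1$ implies $\|x\|\le r$.

(c) $\sum_{t=1}^k\max_{j\in J_t}(a_j,x-P_tx)^2\le4\|x\|^2$ for all $x\in H$.

(d) For $0\le t<k$ and any numbers $p_j,q_j\ge0$, $j\in J_t$, there are $\tilde p_j\in[0,\sigma p_j]$ and $\tilde q_j\in[0,\sigma q_j]$ with

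$$\sum(\tilde p_j+\tilde q_j)\ge\sum(p_j+q_j),\qquad \|a_{\tilde p-\tilde q}\|\le\sigma\|P_{t+1}a_{p-q}\|.$$

The gradients $a_j$, $j\in J_t$, need not lie in $V_{t+1}$. Condition (d) will hide their remaining components from the directions, and (c) will hide them from the subgradients.

**Lemma 1.** *If a chain exists, $s>\sigma$ and $n\ge\dim H+2k+1$, then*

$$\delta_s(k)\ge\frac{(1-\sigma/s)\,L\rho}{64\,r}.$$

*Proof.* Put $B=2(s+\sigma)/(s-\sigma)>2$, so that $\sigma(B+2)/(B-2)=s$. On the space $W=H\oplus E_k$, with points $(x,\xi)$, let $\varphi_0$ be the maximum of the functions

$$\tfrac14;\qquad \pm\lambda_j(x)\quad(j\in J);\qquad \pm\lambda_j(P_\tau x)-B\xi_\tau\quad(1\le\tau\le k,\ j\in J_\tau). \tag{4}$$

Call the last two families *basic* and *auxiliary*. All gradients have norm at most $L_0=B+2=4/(1-\sigma/s)$, and $\varphi_0(0)=1$.

Let $\zeta_\tau=\max_{j\in J_\tau}|(a_j,x^*-P_\tau x^*)|$. By (c), $\|\zeta\|\le2r$. Every point $(x^*,\xi)$ with $B\xi\ge\zeta$ coordinatewise is a minimizer, with value $1/4$. If $\varphi_0(x,\xi)\le1$, then $\|x\|\le r$ and $B\xi_\tau\ge-1$ for all $\tau$. The distance from such a point to a minimizer is at most $2r+(2r+\sqrt k)/B\le4r$. Thus the problem belongs to $K(L_0,4r)$.

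Put $W_t=V_t\oplus E_t$, where $E_t$ is spanned by the first $t$ coordinate vectors. We claim that *every call at a point of $W_t$, $t<k$, has an admissible answer with both vectors in $W_{t+1}$.*

At such a point, every function in (4) with $j\notin J_t$ vanishes. An auxiliary function with $\tau>t$ has the same value as the basic function with the same index $j$ and sign. Hence the maximum is attained by the constant or by an auxiliary function with $\tau\le t+1$. This gives the subgradient.

If the constant belongs to $R_\varepsilon$, then $\Psi_\varepsilon=0$ and $g=0$ satisfies (1). Otherwise every function in $R_\varepsilon$ has value above $1/4$, and so has $j\in J_t$. Let $A$ be the convex hull of their gradients. Let $\Pi$ be the orthogonal projection onto $W_{t+1}$, and choose $z\in A$ minimizing $\|\Pi z\|$. We may suppose that the convex combination giving $z$ involves no auxiliary function with $\tau>t+1$, since replacing it by its basic function does not change $\Pi z$.

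In this combination, let $p_j$ and $q_j$ be the total weights of the functions with index $j$ and signs $+$ and $-$, respectively. Let $\nu_\tau$ be the total weight of the auxiliary functions with index $\tau$. Then

$$z=(a_{p-q}-e,\,-B\nu),$$

where, by (c), for every $x\in H$,

$$|(e,x)|\le\sum_\tau\nu_\tau\max_{j\in J_\tau}|(a_j,x-P_\tau x)|\le2\|\nu\|\,\|x\|.$$

So $\|e\|\le2\|\nu\|$, and

$$\|\Pi z\|\ge(1-2/B)N,\qquad N=\big(\|P_{t+1}a_{p-q}\|^2+B^2\|\nu\|^2\big)^{1/2}.$$

Multiply each nonzero weight by the corresponding factor $\tilde p_j/p_j$ or $\tilde q_j/q_j$ from (d). The new combination $\tilde z$ has total weight at least $1$, and its auxiliary weights satisfy $0\le\tilde\nu\le\sigma\nu$. The same estimate of the term $e$ gives $\|\tilde z\|\le(1+2/B)\sigma N$. Dividing $\tilde z$ by its total weight yields a point of $A$. Therefore

$$-\Psi_\varepsilon\le\|\tilde z\|\le s\|\Pi z\|.$$

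If $\Pi z=0$, take $g=0$. Otherwise take $g=-\Pi z/\|\Pi z\|$. Since $\Pi z$ is the point of $\Pi A$ nearest the origin, $(a,g)\le-\|\Pi z\|\le\Psi_\varepsilon/s$ for all $a\in A$. This proves the claim.

We finish with the resisting-oracle argument of ⁽²⁾. Take $\varphi(X)=\varphi_0(U^{\mathsf T}X)$, where the linear isometry $U:W\to E_n$ is built as the method runs. Begin with any isometry on $W_0$. When the $t$-th point $X_t$ is named, extend $U$ from $W_{t-1}$ to $W_t$ so that the image of $W_t\ominus W_{t-1}$ is orthogonal to $X_1,\dots,X_t$. When the output $X_{k+1}$ is named, extend $U$ to $W$ in the same way. This is possible because $n\ge\dim W+k+1$.

Then $U^{\mathsf T}X_t\in W_{t-1}$, and the claim supplies the $t$-th answer in $UW_t$. On the span of the first $t$ points and answers, $U^{\mathsf T}$ does not depend on the later extensions. Neither, therefore, does the free information.

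Finally, $U^{\mathsf T}X_{k+1}\in W_k$, so by (b) the error is at least $1/4$. Rescaling argument and values from $K(L_0,4r)$ to $K(L,\rho)$ turns this into $L\rho/(16L_0r)$. ∎

**Remark 1.** In ⁽¹⁾ the set $M$ is assumed bounded, and in this example it is not. The difference is immaterial for methods that examine only a ball fixed in advance. Before rescaling, adjoin the functions $(Y,X-X^*)-C$, $\|Y\|\le1$, where $X^*$ is a minimizer and $C$ is large. In that ball they enter $R_\varepsilon$ only together with the constant, so no information changes. The set $M$ becomes bounded. The constant $4r$ grows by at most $1$, since projection onto the former set of minimizers does not increase the distance from $X^*$.

**§ 3.** For a finite sequence $v$, put $Q(v)=\sum(v_i-v_{i-1})^2$, and let $v^+$ and $v^-$ be its positive and negative parts. The number $2$ in Theorem 2 comes from the following inequality.

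**Lemma 2.** *Let $m\ge1$, $\theta>0$ and $v_0,\dots,v_m\ge0$. There is a sequence $u_0,\dots,u_m$ such that*

$$u_0=0,\qquad 0\le u_i\le2v_i,\qquad \sum_{i=1}^mu_i=\sum_{i=1}^mv_i,$$

$$Q(u)\le\Big(4+\frac{12}{\theta^2m}\Big)\big(Q(v)+\theta^2v_0^2\big). \tag{5}$$

*Proof.* Let $S=\sum_{i\ge1}v_i$. If $S=0$, take $u=0$. Otherwise minimize $Q(u)$ subject to $u_0=0$, $\sum u_i=S$ and $u_i\le2v_i$. The minimizer is nonnegative, since otherwise $Su^+/\sum u_i^+$ would be feasible and better.

Put $z=2v-u\ge0$, $d_i=u_i-u_{i-1}$ and $d_{m+1}=0$. Note that $\sum_{i\ge1}z_i=S$. The optimality conditions give a number $\kappa$ and multipliers $\mu_i$ with

$$d_i-d_{i+1}=2\kappa-\mu_i,\qquad \mu_i\ge0,\qquad \mu_iz_i=0\qquad(1\le i\le m). \tag{6}$$

Multiplying by $u_i$ and summing gives $0<Q(u)\le2\kappa S$, so $\kappa>0$. Also $d_i\ge d_1-2\kappa(i-1)$. Hence

$$u_i\ge iy_i,\qquad\text{where } y_i=\big(d_1-\kappa(i-1)\big)^+.$$

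Suppose first that $y_{m+1}>0$. Then $y_i\ge\kappa(m+1-i)$, so $S\ge\kappa T$ with $T=m(m+1)(m+2)/6$. Thus $Q(u)\le2S^2/T$. Apply the Cauchy–Schwarz inequality to

$$S=mv_0+\sum_{i=1}^m(m+1-i)(v_i-v_{i-1}).$$

It gives $S^2\le(m^2\theta^{-2}+2T)(\theta^2v_0^2+Q(v))$, and (5) follows.

Suppose now that $y_{m+1}=0$. Since $0\le y_i-y_{i+1}\le\kappa$,

$$\sum_{i=1}^m y_i^2=\sum_{i=1}^m i\,(y_i^2-y_{i+1}^2)\le2\kappa\sum_{i=1}^m iy_i\le2\kappa S.$$

Write $z_i'=z_i-z_{i-1}$. Summation by parts, with (6) and $y_1=d_1$, gives

$$\sum d_iz_i'=2\kappa S-d_1z_0,\qquad \sum y_iz_i'\le\kappa S-d_1z_0.$$

Consequently

$$4Q(v)-Q(u)=Q(z)+2\sum d_iz_i'\ \ge\ Q(z)+2\sum y_iz_i'+2\kappa S\ \ge\ \sum(z_i'+y_i)^2\ge0,$$

which again implies (5). ∎

*Proof of Theorem 2.* Fix $\theta\ge1/k$. Let $H$ consist of the vectors $(x_1,\dots,x_{4k})$ with zero sum, with the Euclidean norm

$$\|x\|^2=\sum_jx_j^2+\theta^2\sum_jF_j(x)^2,\qquad F_j(x)=x_1+\dots+x_j.$$

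This is the energy of currents $x_j$ fed through unit resistors into a line whose links have resistance $\theta^2$.

Let $J=\{1,\dots,4k\}$ and $J_t=\{1,\dots,k+t\}$, and let $V_t$ consist of the vectors of $H$ supported in $J_t$. Put $\lambda_j(x)=x_j+1$ for $j\le k$ and $\lambda_j(x)=x_j$ for $j>k$. We show that this is a chain with

$$\sigma^2=4+\frac{12}{\theta^2k},\qquad r=9\theta k^{3/2}.$$

*Conditions (a) and (b).* Condition (a) is clear, and $\Lambda(0)=1$. The sum of the $\lambda_j$ is always $k$. On $V_k$ at most $2k$ of them are nonzero, so $\Lambda\ge1/2$ there. At one point of $H$ they all equal $1/4$. If $\Lambda(x)\le1$, then $|x_j|\le2$ and $|F_j(x)|\le2\min\{j,4k-j\}\le4k$. Hence $\|x\|^2\le16k+64\theta^2k^3\le r^2$.

*Condition (c).* Let $m=k+t$ and $z=x-P_tx$. For $i<m$, the vector $z$ is orthogonal to the difference of the $i$-th and $(i+1)$-st coordinate vectors. This means that $z_{i+1}=z_i+\theta^2F_i(z)$. So $(z_1,\dots,z_m)$ is a multiple of the increasing sequence

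$$\eta_1=1,\qquad \eta_{i+1}=\eta_i+\theta^2(\eta_1+\dots+\eta_i).$$

The ratios $\beta_i=\eta_i/(\eta_1+\dots+\eta_i)$ satisfy $\beta_1=1$ and $\beta_{i+1}=\omega(\beta_i+\theta^2)$, where $\omega(y)=y/(1+y)$. The function $\omega$ is increasing and subadditive on $[0,\infty)$, with $\omega(1/i)=1/(i+1)$ and $\omega(\theta+\theta^2)\le\theta$. By induction $\beta_i\le1/i+\theta$, so $\beta_m\le2\theta$.

Since $F_m(z)=F_m(x)$, we get $|z_j|\le2\theta|F_m(x)|$ for $j\le m$. Squaring and summing over $t$ gives (c).

*Condition (d).* We use a dual formula. On the vectors of $H$ supported in $\{1,\dots,l\}$, the squared norm of the functional $\sum w_jx_j$ equals

$$\min_{v_1,\dots,v_l}\Big\{\sum_{j\le l}(w_j-v_j)^2+\theta^{-2}Q(v)\Big\}. \tag{7}$$

Indeed, for such $x$ and any $v$,

$$\sum w_jx_j=\sum_{j\le l}(w_j-v_j)x_j+\sum_{j<l}(v_j-v_{j+1})F_j(x),$$

so (7) is an upper bound by the Cauchy–Schwarz inequality. At the minimizing $v$, the vector with coordinates $x_j=w_j-v_j$, $j\le l$, satisfies

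$$F_l(x)=0,\qquad \theta^2F_j(x)=v_j-v_{j+1}\quad(j<l), \tag{8}$$

and it gives equality.

Now let $m=k+t$ and $w=p-q$, with $w_j=0$ for $j>m$. Let $v$ be the minimizer in (7) for $l=m+1$, so that the minimum is $\|P_{t+1}a_w\|^2$. Exchanging $p$ and $q$ if necessary, assume $v_{m+1}\ge0$. If $\chi$ is the indicator of $\{j\mid v_j>0\}$, then (8) gives

$$\sum\chi_j(w_j-v_j)=\theta^{-2}\sum(\chi_j-\chi_{j+1})(v_j-v_{j+1})\ge0.$$

Hence $\sum v_j^+\le\sum p_j$.

Apply Lemma 2 to $v^+$ read backwards. We obtain $u$ with $u_{m+1}=0$, $0\le u\le2v^+$, $\sum u_j=\sum_{j\le m}v_j^+$ and

$$Q(u)\le\sigma^2\big(Q(v^+)+\theta^2v_{m+1}^2\big). \tag{9}$$

For $j\le m$ define

$$\tilde p_j=(2p_j-2v_j^++u_j)^+,\qquad \tilde q_j=2q_j,\qquad \tilde v_j=u_j-2v_j^-,$$

and extend these sequences by zero. Then $\tilde p\le2p$ and $\sum\tilde p_j\ge2\sum p_j-\sum v_j^+\ge\sum p_j$. Since $\sigma\ge2$, only the norm estimate in (d) remains. Put $\tilde w=\tilde p-\tilde q$.

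First,

$$|\tilde w_j-\tilde v_j|\le2|w_j-v_j|\qquad(j\le m). \tag{10}$$

If $2p_j-2v_j^++u_j\ge0$, this is an equality. Otherwise $v_j>0$, and $2(w_j-v_j)\le\tilde w_j-\tilde v_j=-2q_j-u_j\le0$.

Second,

$$Q(\tilde v)-Q(u)\le4\big(Q(v)-Q(v^+)\big). \tag{11}$$

This holds term by term. For neighbouring indices where $v$ does not change sign, the terms are equal. For neighbours $i,j$ with $v_i>0>v_j$, it reads

$$(u_i+2|v_j|)^2-u_i^2\le(2v_i+2|v_j|)^2-4v_i^2,$$

which follows from $u_i\le2v_i$.

Use $\tilde v$ in (7) with $l=4k$. By (9)–(11), together with $Q(v)\ge Q(v^+)$ and $\sigma^2\ge4$,

$$\|a_{\tilde w}\|^2\le4\sum_{j\le m}(w_j-v_j)^2+\sigma^2\big(v_{m+1}^2+\theta^{-2}Q(v)\big)\le\sigma^2\|P_{t+1}a_w\|^2.$$

This proves (d).

Finally, take

$$\theta=\max\Big\{\frac1k,\ \frac7{\sqrt{s(s-2)k}}\Big\}.$$

Then $\sigma^2\le4+s(s-2)/4\le(s+2)^2/4$, so $1-\sigma/s\ge(1-2/s)/2$. Also

$$\frac1r\ge\frac{(1-2/s)^{1/2}}{63}\,\min\{s/k,\ k^{-1/2}\}.$$

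Since $\dim H=4k-1$ and $64\cdot2\cdot63<10^4$, Lemma 1 gives (3). ∎

**§ 4.** For tolerances close to $1$ we use a chain of fractional differences. It is modelled on Babenko's conditional basis ⁽⁷⁾, and the angle estimate below is the classical argument of Helson and Szegő ⁽⁸⁾.

*Proof of Theorem 3.* Note that $\gamma<1/2$. Let $H=E_{3k}$ with the usual norm, $V_t=E_t$, $J=\{0,\dots,3k\}$ and $J_t=\{0,\dots,t\}$. Write $(1-z)^{-\gamma}=\sum_{i\ge0}c_iz^i$; the coefficients decrease from $c_0=1$ to $0$. Extend vectors by zero, and now put

$$F_j(x)=\sum_{i\ge j}c_{i-j}x_i\quad(j\in\mathbb Z),$$

$$\lambda_0=1-F_1/k,\qquad \lambda_j=F_j-F_{j+1}\quad(1\le j\le3k).$$

We show that this is a chain with

$$\sigma=1/\cos\pi\gamma<s,\qquad r=(3k)^{3/2-\gamma}(1-2\gamma)^{-1/2}.$$

Lemma 1 then gives the theorem.

*Conditions (a) and (c).* For $j\ge1$ we have $\lambda_j=x_j-\sum_{i\ge1}d_ix_{j+i}$, where $d_i=c_{i-1}-c_i=(1-\gamma)c_{i-1}/i$. The $d_i$ are positive, decreasing, and sum to $1$. Also $\|a_0\|^2\le3/k$. This gives (a).

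For $1\le j\le t$,

$$|(a_j,x-P_tx)|\le\sum_{i\ge1}d_i|x_{t+i}|.$$

By Young's inequality, the squares of the right-hand sides sum over $t$ to at most $\|x\|^2$. The index $j=0$ adds at most $3\|x\|^2$. This gives (c).

*Condition (b).* We have $\Lambda(0)=1$ and $k\lambda_0+\sum_{j\ge1}\lambda_j=k$, so $\Lambda\ge1/2$ on $V_k$. The values $\lambda_1,\dots,\lambda_{3k}$ can be prescribed freely, and if they all equal $1/4$, so does $\lambda_0$.

The triangular matrix recovering $x$ from these values is formed from the coefficients of $(1-z)^{\gamma-1}$. These are $\prod_{l=1}^i(1-\gamma/l)\le(i+1)^{-\gamma}$. Each of its $3k$ columns therefore has norm at most $r/(3k)$, and $\Lambda(x)\le1$ implies $\|x\|\le r$.

*Condition (d).* Given $x$, let $x'\in V_{t+1}$ be determined by $F_j(x')=F_j(x)$ for $1\le j\le t+1$. Then $(a_j,x')=(a_j,x)$ for all $j\in J_t$. It suffices to prove $\|x'\|\le\sigma\|x\|$. Indeed, taking $x=a_{p-q}$ then gives

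$$\|x\|^2=(x,x')\le\sigma\|P_{t+1}x\|\,\|x\|,$$

which is (d) with $\tilde p=p$ and $\tilde q=q$.

In $L^2$ of the unit circle with normalized measure,

$$\sum_jF_j(x)z^{t+1-j}=(1-z)^{-\gamma}\sum_ix_iz^{t+1-i}.$$

Split this function as $\Phi_++\Phi_-$, where $\Phi_+$ contains the nonnegative powers of $z$. Put $G_\pm=(1-z)^\gamma\Phi_\pm$. Then $\|G_++G_-\|=\|x\|$. The numbers $x'_{t+1},\dots,x'_1$ are the first Taylor coefficients of $G_+$, so $\|x'\|\le\|G_+\|$.

The function $(1-z)^{2\gamma}\Phi_+\overline{\Phi_-}$ contains only positive powers of $z$, so its integral is zero. The argument $\psi$ of $(1-z)^{2\gamma}$ satisfies $|\psi|\le\pi\gamma$, whence $|1-e^{i\psi}\cos\pi\gamma|\le\sin\pi\gamma$. Therefore

$$\Big|\int G_+\overline{G_-}\Big|=\Big|\int(1-e^{i\psi}\cos\pi\gamma)\,G_+\overline{G_-}\Big|\le\sin\pi\gamma\,\|G_+\|\,\|G_-\|.$$

It follows that $\|G_++G_-\|\ge\cos\pi\gamma\,\|G_+\|$, and so $\|x'\|\le\sigma\|x\|$. ∎

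**Remark 2.** For $1<s\le2$, the exact order of $\delta_s(k)$ is not determined here; it lies between the bounds of Theorems 3 and 1. Randomized methods are not treated.

**Remark 3.** For the method of ⁽¹⁾ itself, the order $1/k$ cannot be improved for any $s_2>1$ and any $h$. Let $\vartheta=\arccos(1/s_2)$ and $\eta=\sin\vartheta/(4k)$. In the plane take $\varphi(x,y)=\max\{\eta x,\,y,\,-y,\,0\}$ and start at $(1,\eta)$. After a translation, this problem belongs to $K(1,\sqrt2)$.

At a point with $|y|=\eta x>0$, the method must choose $\varepsilon<\varphi$, since $\Psi_\varepsilon=0$ otherwise. Then $(-\cos\vartheta,\,-\operatorname{sign}y\cdot\sin\vartheta)$ is an $s_2$-direction. Exact minimization along it leads to another point with $|y|=\eta x$, and multiplies $x$ by at least $1-2\eta/\sin\vartheta=1-1/(2k)$. After $k$ steps the error is still at least $\sin\vartheta/(8k)$.
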